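# A short proof of the label complexity bound for multiclass nearest-neighbor active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ndjia Njike and Siebert (2022) bounded the label complexity of `MKAL`, a multiclass active learning algorithm based on nearest neighbors. We give a short, self-contained proof of their bound for the same algorithm, under the same assumptions, and with the same sample sizes up to constants. We show that the estimation error at every point is less than half of the local margin, truncated from below, and we bound the cost by counting informative points, with no analysis of stopping times. One clause of the published statement, a uniform estimate over the whole support, is false as printed. We give a counterexample and prove the clause on a region containing the one treated by the original proof.

## 1 Introduction

An active learner starts from unlabeled data and pays for each label it requests. Its label complexity is the number of requests needed to reach a given excess risk $\epsilon$.

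In the nonparametric setting, this number depends on the dimension $d$, a smoothness exponent $\alpha$ and a noise exponent $\beta$. Under a strong density assumption, passive learning needs about $\epsilon^{-(2\alpha+d)/(\alpha(\beta+1))}$ labels (Audibert and Tsybakov, 2007). Active learning needs only about $\epsilon^{-(2\alpha+d-\alpha\beta)/(\alpha(\beta+1))}$ (Minsker, 2012; Locatelli et al., 2017). Ndjia Njike and Siebert (2022), cited below as [NS], obtained the second bound for any number of classes and without assuming a density. This is their Theorem 5.1, and its proof runs through about a hundred numbered equations.

We shorten that proof in three ways.

1. **No stopping-time analysis.** [NS] bound the number of labels spent at a point in terms of its margin and then sum these costs. We charge every informative point the maximal cost. The rate is unchanged because there are few such points.
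2. **One inequality for all margins.** [NS] treat large and small margins by two separate case analyses. We replace both by one pointwise inequality.
3. **One geometric lemma.** The doubling assumption enters only through an elementary lemma on neighborhoods, which serves for covering, packing and the final 1-NN step.

We use no lemma of [NS]. The only concentration tools are the inequalities of Chernoff and Hoeffding.

One correction is unavoidable. The published theorem asserts the risk bound and also an estimate $\|\eta(x)-\hat\eta(x)\|_\infty\le\Delta/2$ on the whole support. The original proof (Lemma A.10 there) addresses this estimate only at points of margin at most $\Delta/2$, and the unrestricted estimate is false. We prove it at all points of margin at most $\Delta$, and we prove the risk bound in full.

Section 2 discusses earlier work, and Sections 3 and 4 recall the setting and the algorithm. Section 5 states the theorem, Section 6 gives the counterexample, and Section 7 concludes. The proof is in Appendix A.

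## 2 Related works

**Active learning.** Following Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017) refine a partition only where the label is still uncertain. Their algorithms already estimate the regression function only to the accuracy that the margin requires. Our inequality (3) expresses this principle for `MKAL`.

**Nearest neighbors.** The smoothness assumption comes from Chaudhuri and Dasgupta (2014). `MKAL` follows the approach of Hanneke (2018) and uses a subroutine of Kontorovich et al. (2016). Its binary predecessors appear in Ndjia Njike and Siebert (2020, 2021).

We keep two ideas from the proof in [NS], which in turn credits Hanneke (2018) and Reeve and Brown (2017): an initial segment of the pool covers the space, and informative points of comparable margin form a packing. Measuring distance by the mass of balls is classical (Macías and Segovia, 1979). The dyadic peeling in Lemma A.3 is also standard; see Jamieson et al. (2014).

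**Multiclass classification.** Kpotufe et al. (2022) and Ndjia Njike and Siebert (2023) obtain the same exponent for partition-based algorithms. They assume Hölder smoothness and strong density, and they allow queries outside a fixed pool, so their results do not imply the theorem considered here. We know of no proof of it other than the original.

## 3 Notations and assumptions

### 3.1 General notations

Let $P$ be a distribution on $\mathcal X\times\{1,\dots,M\}$, where $M\ge2$ and $\mathcal X\subset\mathbb R^d$ carries a metric $\rho$. Its marginal is $P_X$, and its regression function is $\eta(x)=(P(Y=i\mid X=x))_{i\le M}$. The Bayes classifier $f^*$ selects a largest coordinate of $\eta$. The excess risk of a classifier $f$ is
$$R(f)-R(f^*)=E\big[\eta_{f^*(X)}(X)-\eta_{f(X)}(X)\big].$$

We write $\|\cdot\|$ for the maximum norm, and $\zeta(\xi)$ for the difference between the two largest coordinates of a vector $\xi$. Then $|\zeta(\xi)-\zeta(\xi')|\le2\|\xi-\xi'\|$. The *margin* at $x$ is $\gamma(x)=\zeta(\eta(x))$.

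The balls $B(x,r)$ with $r>0$ may be taken all open or all closed, since [NS] use both conventions. We set $B(x,0)=\emptyset$.

### 3.2 Assumptions

Fix $0<\alpha\le1$, $\beta\ge0$, $L>1$ and $C,D\ge1$. The class $\mathcal P(\alpha,\beta)$ consists of the distributions that satisfy the following for all $x,z\in\mathcal X$, $u\in(0,1]$ and $r>0$.

**Assumption 1** (margin noise).
$$P_X(\gamma\le u)\le Cu^\beta.\tag{H1}$$

**Assumption 2** (smoothness).
$$\|\eta(x)-\eta(z)\|\le L\,P_X\big(B(x,\rho(x,z))\big)^{\alpha/d}.\tag{H2}$$

**Assumption 3** (doubling).
$$P_X(B(x,r))\le D\,P_X(B(x,r/2)).\tag{H3}$$

Inequality (H1) holds trivially for $u>1$. By (H3), every ball of positive radius has positive mass, so $\operatorname{supp}(P_X)=\mathcal X$.

### 3.3 Active learning procedure

The pairs $(X_1,Y_1),\dots,(X_w,Y_w)$ are independent with law $P$. The learner sees the pool $X_1,\dots,X_w$ and may make $n$ label requests.

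Let $\hat\eta_{s,k}$ be the vector of label frequencies among the $k$ nearest neighbors of $X_s$ in the pool. Distance ties are broken independently of the labels. It does not matter whether $X_s$ counts as its own neighbor.

### 3.4 Specific notations

Fix $\epsilon,\delta\in(0,\frac12)$ and $c\ge7\cdot10^6$. The parameters of the algorithm are
$$\Delta=\max\Big(\frac\epsilon2,\Big(\frac\epsilon C\Big)^{\frac1{\beta+1}}\Big),\qquad \delta_s=\frac{\delta}{32Ms^2},\qquad a_s=\log\frac1{\delta_s}+\log\log\frac1{\delta_s},$$
$$b_{s,k}=\sqrt{\frac2k\big(a_s+\log\log(ek)\big)},\qquad \lambda_s=a_s+\log\log\frac{512\sqrt e}{\Delta},\qquad k_s=\frac{c\lambda_s}{\Delta^2}.$$
Note that $\Delta<1$, $\delta_s<1/128$ and $\sum_sM\delta_s\le\delta/16$. We also put
$$\kappa=d/\alpha\ge1,\qquad g(x)=\max(\Delta,\gamma(x)).$$
The symbol $\lesssim$ hides factors that depend only on $\alpha,\beta,d,L,C,D,c$.

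## 4 The MKAL algorithm

The algorithm scans $s=1,\dots,w-1$ and *examines* $X_s$ if the remaining budget is at least $k_s$. An examined point is *informative* if `Reliable` returns `False`, and it is then passed to `ConfidentLabel`. Let $I$ be the set of indices of informative points.

Each $s\in I$ receives a frequency vector $\hat\eta_s$. For $x\in\mathcal X$, the output is $\hat\eta(x)=\hat\eta_s$, where $X_s$ is an informative point nearest to $x$; this is the estimator of [NS, equation (99)]. The 1-NN classifier $\hat f_{n,w}(x)$ selects a largest coordinate of $\hat\eta(x)$.

### 4.1 Reliable subroutine

Some earlier informative points $X_j$ have been *certified* by `ConfidentLabel`, with a guarantee $\ell_j\in(0,1]$. The subroutine compares $X_s$ with each of them. It sets
$$\epsilon_o=\Big(\frac{\ell_j}{64LD^3}\Big)^{\kappa}$$
and estimates the masses of $B(X_s,\rho(X_s,X_j))$ and $B(X_j,\rho(X_s,X_j))$. The comparison *succeeds* if at least one estimate is at most $\frac{75}{94}\epsilon_o$. `Reliable` returns `True` if and only if some comparison succeeds.

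The mass of a ball is estimated by `EstProb` and `BerEst`, as follows. Let
$$K=\frac{200}{\epsilon_o}\log\frac{400}{\delta_s\epsilon_o},\qquad N=\frac{50}{\epsilon_o}\log\frac{2K}{\delta_s}.$$
We have $8\le N\le K/2$, because $2K/\delta_s=y\log y\le y^2$ for $y=400/(\delta_s\epsilon_o)$.

For $m=8,16,32,\dots$ up to $N$, the routine computes the fraction $\hat p_m$ of its first $m$ unlabeled draws that fall in the ball. It returns the first $\hat p_m$ exceeding $50\log(2m/\delta_s)/m$, or the last one if none does. The draws may be taken uniformly from the pool, with or without replacement, or from a separate sample. Our proof covers all three options.

### 4.2 ConfidentLabel subroutine

This subroutine requests the labels of the neighbors of $X_s$ in order of distance. It stops at the first $k$ that meets the cut-off condition $\zeta(\hat\eta_{s,k})>4b_{s,k}$, and at the latest at $k=\lfloor k_s\rfloor$. With this final $k$, it sets
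$$\hat\eta_s=\hat\eta_{s,k},\qquad \ell_s=\zeta(\hat\eta_s)-2b_{s,k}.$$
The point is certified if $\ell_s\ge0.1\,b_{s,k}$. The certified points form the set $\widehat{\mathcal S}^{(1)}$ of [NS].

## 5 Theoretical properties of MKAL

### 5.1 Main idea

Measure closeness on the scale given by the right side of (H2). We show that every $x$ is within a small multiple of $g(x)$ of an informative point, and that the estimation error at an informative point is at most a third of the value of $g$ there. Together these facts give an error below $g(x)/2$ at $x$.

For this, it suffices to examine about $\Delta^{-\kappa}$ points. By (H1), at most about $\Delta^{\beta-\kappa}$ of them have margin at most $\Delta$. A packing argument gives the same bound for the informative points of larger margin. Each costs at most about $\Delta^{-2}$ labels, and $\Delta^{\beta-\kappa-2}$ is the claimed rate.

### 5.2 Preliminary result

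**Proposition 5.1.** *If $\|\eta(x)-\hat\eta(x)\|<g(x)/2$ for all $x$, then $R(\hat f_{n,w})-R(f^*)\le\epsilon$.*

*Proof.* Wherever $\hat f_{n,w}(x)\ne f^*(x)$, we have
$$\gamma(x)\le\eta_{f^*(x)}(x)-\eta_{\hat f_{n,w}(x)}(x)\le2\|\eta(x)-\hat\eta(x)\|<\max(\Delta,\gamma(x)).$$
The maximum must therefore be $\Delta$, so both the margin and the loss at $x$ are below $\Delta$. The excess risk is then at most $\Delta P_X(\gamma\le\Delta)\le\min(\Delta,C\Delta^{\beta+1})\le\epsilon$. □

### 5.3 Main result

**Theorem 5.1** (Label complexity of `MKAL`). *Let $\alpha\beta\le d$. There is a constant $A$, depending only on $\alpha,\beta,d,L,C,D,c$, with the following property. Let $\epsilon,\delta\in(0,\frac12)$, and let $T\lesssim\Delta^{-d/\alpha}\log\frac1{\epsilon\delta}$ be the integer defined in (5).*

***If***
$$n\ge A\log\Big(\frac1{\epsilon\delta}\Big)\Big(\frac1\epsilon\Big)^{\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}\Big[2\log\frac{32MT^2}{\delta}+\log\log\frac{512\sqrt e}{\Delta}\Big]\tag{1}$$
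***and***
$$w\ge A\Big(\frac1\epsilon\Big)^{\frac{2\alpha+d}{\alpha(\beta+1)}}\log\frac{M}{\epsilon\delta},\tag{2}$$
***then*** *for every $P\in\mathcal P(\alpha,\beta)$, with probability at least $1-\delta$,*
$$\|\eta(x)-\hat\eta(x)\|<\tfrac12\max\big(\Delta,\zeta(\eta(x))\big)\quad\text{for all }x\in\operatorname{supp}(P_X),\tag{3}$$
***and***
$$R(\hat f_{n,w})-R(f^*)\le\epsilon.\tag{4}$$

Up to constants, (1) and (2) are the explicit conditions (98) and (27) behind the theorem of [NS], including their logarithmic factors. The additional condition of [NS] relating $w$ to $n$ is not needed, and the endpoint $\alpha\beta=d$ is allowed. Inequality (3) gives the bound $\Delta/2$ wherever the margin is at most $\Delta$.

## 6 A counterexample to the uniform estimate

The maximum in (3) cannot be replaced by $\Delta$, because `ConfidentLabel` stops early where the margin is large.

**Proposition 6.1.** *There is a distribution satisfying (H1)–(H3), with $\alpha\beta<d$, such that for fixed $\delta$ and any choice of $n,w>k_1$,*
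$$\Pr\big(\|\eta(X_1)-\hat\eta(X_1)\|\le\Delta/2\big)\to0\qquad\text{as }\epsilon\to0.$$

*Proof.* Let $P_X$ be uniform on $[0,1]$, and let $\eta\equiv(\pi/4,1-\pi/4)$. The assumptions hold with $d=\alpha=1$, $\beta=\frac12$ and $L=C=D=2$. The point $X_1$ is informative, and $\hat\eta(X_1)=\hat\eta_1$ almost surely.

The labels of the neighbors of $X_1$ are i.i.d. Extend them to an infinite i.i.d. sequence, and let $\sigma$ be the first time the cut-off condition holds. By the law of large numbers, $\sigma$ is almost surely finite. The estimation error $Z$ at time $\sigma$ is positive, because $\pi/4$ is irrational. The law of $(\sigma,Z)$ does not depend on $\epsilon$, $n$ or $w$. The probability in question is at most $\Pr(\sigma>k_1)+\Pr(Z\le\Delta/2)$, which tends to $0$. □

## 7 Conclusions and perspectives

The improved rate of `MKAL` comes from the points that `Reliable` discards. Early stopping is not needed for it: the proof below also applies if `ConfidentLabel` always requests $\lfloor k_s\rfloor$ labels. We have not optimized constants. It would be interesting to know whether the same argument shortens the analysis of variants that adapt to $\alpha$ and $\beta$.

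## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5):2339–2353, 2008.

K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *NeurIPS*, 2014.

S. Hanneke. Nonparametric active learning, part 1: Smooth regression functions. Manuscript, 2018.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.

A. Kontorovich, S. Sabato and R. Urner. Active nearest-neighbor learning in metric spaces. *NeurIPS*, 2016.

S. Kpotufe, G. Yuan and Y. Zhao. Nuances in margin conditions determine gains in active learning. *AISTATS*, 2022.

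A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. *COLT*, 2017.

R. A. Macías and C. Segovia. Lipschitz functions on spaces of homogeneous type. *Advances in Mathematics*, 33(3):257–270, 1979.

S. Minsker. Plug-in approach to active learning. *Journal of Machine Learning Research*, 13:67–90, 2012.

B. Ndjia Njike and X. Siebert. K-NN active learning under local smoothness assumption. arXiv:2001.06485, 2020.

B. Ndjia Njike and X. Siebert. Nonparametric adaptive active learning under local smoothness condition. arXiv:2102.11077, 2021.

[NS] B. Ndjia Njike and X. Siebert. Multi-class classification in nonparametric active learning. *AISTATS*, PMLR 151:7124–7162, 2022.

B. Ndjia Njike and X. Siebert. Nonparametric active learning for cost-sensitive classification. arXiv:2310.00511, 2023.

H. W. J. Reeve and G. Brown. Minimax rates for cost-sensitive learning on manifolds with approximate nearest neighbours. *ALT*, 2017.

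## A Proof of the main result

Sections A.1 and A.2 set up the tools. Sections A.3–A.5 each provide one event of high probability, and Section A.6 derives the theorem on their intersection. Throughout, we assume (1) and (2) with $A$ sufficiently large.

### A.1 Notations

For $h>0$, define
$$V(x,h)=\big\{z:\ P_X(B(x,\rho(x,z)))\le(h/L)^\kappa\big\},\qquad v(h)=\frac{(h/L)^\kappa}{D}.$$
The set $V(x,h)$ contains $x$ and grows with $h$. It is *radial*: if it contains $z$, it contains every point at most as far from $x$ as $z$ is. We write $x\sim_hz$ if $z\in V(x,h)$ or $x\in V(z,h)$. Finally, set
$$h_0=\frac{\Delta}{16D^4},\qquad T=\Big\lceil\frac1{v(h_0)}\log\frac{8}{\delta\,v(h_0)}\Big\rceil.\tag{5}$$

### A.2 Technical lemmas

A binomial variable $Z$ with mean $\nu$ satisfies $Ee^{\theta Z}\le\exp((e^\theta-1)\nu)$. Markov's inequality with $\theta=\pm1$ gives, for $t>0$,
$$\Pr(Z>2\nu+t)\le e^{-t},\qquad\Pr(Z<\nu/2-t)\le e^{-t}.\tag{6}$$
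We also use the maximal inequality of Hoeffding (1963). If $S_k$ are the partial sums of independent centered variables, each confined to an interval of length one, then
$$\Pr\Big(\max_{k\le m}|S_k|\ge t\Big)\le2e^{-2t^2/m}.\tag{7}$$

**Lemma A.1** (Neighborhoods).

(a) *If $x\sim_hz$, then $\|\eta(x)-\eta(z)\|\le h$. Hence $\gamma$ and $g$ each differ by at most $2h$ between $x$ and $z$.*

(b) *If $x\sim_hy$ and $y\sim_hz$, then $z\in V(x,D^2h)$.*

(c) *If $h\le1$, then $P_X(V(x,h))\ge v(h)$.*

*Proof.* Part (a) is (H2). For the other parts, put $p=(h/L)^\kappa$.

(b) Let $r=\max(\rho(x,y),\rho(y,z))$, which we may assume positive. One point $o$ of a pair attaining this maximum satisfies $P_X(B(o,r))\le p$. The three points are within $2r$ of one another, so $B(x,\rho(x,z))\subset B(o,4r)$. By (H3), the latter ball has mass at most $D^2p\le(D^2h/L)^\kappa$.

(c) We may assume $V(x,h)\ne\mathcal X$. Let $r$ be the distance from $x$ to the complement of $V(x,h)$. Every ball $B(x,r')$ with $r'>r$ has mass above $p$. If $r=0$, this gives $P_X(\{x\})\ge p$. Otherwise $V(x,h)$ contains $B(x,2r/3)$, whose mass exceeds $p/D$ by (H3). □

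**Lemma A.2** (Sizes of the parameters).

(a) *We have $b_{s,k}\ge\Delta/\sqrt c$ for $1\le k\le k_s$, and $b_{s,\lfloor k_s\rfloor}\le\Delta/6$.*

(b) *We have $w>T$ and $(w-1)\,v\big(\Delta/(20\sqrt c)\big)\ge4k_w$. Moreover $w\ge K$ in every comparison.*

*Proof.* (a) Since $a_s>1$, the radius $b_{s,k}$ decreases in the real variable $k\ge1$. From $ek_s\ge512\sqrt e/\Delta$ we get $b_{s,k_s}^2\ge2\lambda_s/k_s=2\Delta^2/c$.

Now take $k=512\lambda_s/\Delta^2\le\lfloor k_s\rfloor$. Then $\log(ek)\le2e^{\lambda_s}+\log\lambda_s\le e^{2\lambda_s}$, so $b_{s,k}^2\le6\lambda_s/k<\Delta^2/36$.

(b) By (a), certified points have $\ell_j\ge0.1\Delta/\sqrt c$, so $1/\epsilon_o\lesssim\Delta^{-\kappa}$. All three claims therefore follow from $w\ge a\log\frac{Mw}{\epsilon\delta}$, where $a$ is a suitable constant multiple of $\Delta^{-2-\kappa}$. This follows from (2), because $a\lesssim\epsilon^{-(2+\kappa)/(\beta+1)}$ and $a\log w\le w/2+a\log(2a)$. □

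### A.3 Estimates at informative points

**Lemma A.3.** *With probability at least $1-\delta/2$, every $s\in I$ satisfies:*

(a) *$\|\hat\eta_s-\eta(X_s)\|\le g(X_s)/3$ and $\ell_s\le\gamma(X_s)$;*

(b) *if $\gamma(X_s)>\Delta$, then $X_s$ is certified and $\ell_s\ge\gamma(X_s)/3$.*

*Proof.* We first show that, with the stated probability,
$$\|\hat\eta_{s,k}-\eta(X_s)\|\le\tfrac45b_{s,k}\qquad\text{for all }s\le w\text{ and }k\le k_s.\tag{8}$$

*Bias.* Given $X_s$, the number of other pool points in $V(X_s,\Delta/(20\sqrt c))$ is binomial. Its mean is at least $4k_s$, by Lemmas A.1(c) and A.2(b). By (6), this number is at least $k_s$, except with probability $e^{-k_s}\le\delta_s$. The set is radial, so it then contains the first $\lfloor k_s\rfloor$ neighbors. At each of them, $\eta$ is within $\Delta/(20\sqrt c)\le b_{s,k}/20$ of $\eta(X_s)$.

*Noise.* Condition on the pool and the order of the neighbors, and fix a class $i$. Let $S_k$ be the sum of $\mathbb 1\{Y=i\}-\eta_i(X)$ over the first $k$ neighbors $(X,Y)$ of $X_s$. On the block $2^j\le k<2^{j+1}$,
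$$\big(\tfrac34kb_{s,k}\big)^2\ge\tfrac9{16}\,2^{j+1}\big(a_s+\log(1+j\log2)\big).$$
Applying (7) to each block gives
$$\Pr\big(\exists k:\ |S_k|\ge\tfrac34kb_{s,k}\big)\le2e^{-a_s}\sum_{j\ge0}(1+j\log2)^{-9/8}\le\frac{\delta_s}{2}\Big(1+\frac8{\log2}\Big)\le7\delta_s.$$
Since $\frac1{20}+\frac34=\frac45$ and $\sum_s(1+7M)\delta_s\le\delta/2$, this proves (8).

*Consequences.* Fix $s\in I$. Write $\gamma=\gamma(X_s)$, and let $b$ be the final value of $b_{s,k}$. By (8), $|\zeta(\hat\eta_s)-\gamma|\le\frac85b$, so $\ell_s\le\gamma$.

- If $\zeta(\hat\eta_s)\le4b$, then $k=\lfloor k_s\rfloor$ and $b\le\Delta/6$. The error is at most $\Delta/3$. Also $\gamma\le6b\le\Delta$, so (b) is vacuous.
- If $\zeta(\hat\eta_s)>4b$, then $\gamma>\frac{12}5b$, so the error is at most $\frac45b<\gamma/3$. Also $\ell_s>2b$, so the point is certified and $\gamma\le\ell_s+4b\le3\ell_s$. □

### A.4 Conditions to be a non-informative point

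**Lemma A.4.** *With probability at least $1-\delta/4$, every comparison of a point $X_s$ with a certified point $X_j$ has the following properties.*

(a) *If it succeeds, then $X_s\sim_hX_j$ for $h=\ell_j/(16D^3)$.*

(b) *If it fails, then $X_s\not\sim_hX_j$ for $h=\ell_j/(512D^3)$.*

*Proof.* Let $p$ be the mass of a tested ball and $\hat p$ its estimate. Since $\kappa\ge1$, it is enough to show that $\hat p\le\frac{75}{94}\epsilon_o$ implies $p\le4\epsilon_o$, and that $\hat p>\frac{75}{94}\epsilon_o$ implies $p>\epsilon_o/8$.

Suppose first that the draws are distinct pool points or come from a separate sample. Generate them in advance for both balls of every pair $j<s$. Given $X_j$ and $X_s$, the count $m\hat p_m$ is within $2$ of a $\mathrm{Bin}(m,p)$ variable: if $X_j$ or $X_s$ is drawn, replace that draw by an independent point. By (6) with $t=2\log(2m/\delta_s)$,
$$p/2-e_m\le\hat p_m\le2p+e_m,\qquad e_m=\frac{3\log(2m/\delta_s)}{m},\tag{9}$$
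except with probability $\delta_s^2/(2m^2)$. Summed over $m$ and all the balls, these probabilities total at most $\sum_s2s\delta_s^2\le\delta/8$. The event (9) does not involve $\epsilon_o$, so it does not matter that $\epsilon_o$ depends on the data.

When the routine stops, either $m\hat p>50\log(2m/\delta_s)$ or $m>N/2$. In the second case $m\epsilon_o>25\log(2K/\delta_s)\ge25\log(2m/\delta_s)$. In both cases $e_m\le0.12\max(\hat p,\epsilon_o)$, so (9) yields
$$\hat p\le\tfrac{75}{94}\epsilon_o\ \Rightarrow\ p\le1.85\,\epsilon_o,\qquad\quad\hat p>\tfrac{75}{94}\epsilon_o\ \Rightarrow\ p>\epsilon_o/3.\tag{10}$$

For draws with replacement, apply the same argument conditionally on the pool. It gives (10) with $p$ replaced by the fraction of the pool that lies in the ball. At a further cost of $\delta/8$, inequality (9) for the whole pool compares this fraction with $p$. Here $e_w\le0.03\,\epsilon_o$, because $w\ge K\ge2N$. The bounds $4\epsilon_o$ and $\epsilon_o/8$ follow. □

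### A.5 Covering the instance space

**Lemma A.5.** *With probability at least $1-\delta/4$:*

(a) *for every $x\in\mathcal X$ there is $i\le T$ with $X_i\in V(x,\Delta/(16D^2))$;*

(b) *at most $2CT\Delta^\beta+\log(8/\delta)$ indices $i\le T$ have $\gamma(X_i)\le\Delta$.*

*Proof.* (a) Let $U$ be the set of points $z$ such that $V(z,h_0)$ contains none of $X_1,\dots,X_T$. By Fubini's theorem and Lemma A.1(c),
$$E\,P_X(U)\le e^{-Tv(h_0)}\le v(h_0)\,\delta/8.$$
So $P_X(U)<v(h_0)$ with probability at least $1-\delta/8$. In that case every $V(x,h_0)$ contains a point $z\notin U$. Then $x\sim_{h_0}z\sim_{h_0}X_i$ for some $i\le T$, and Lemma A.1(b) applies.

(b) This follows from (H1) and (6) with $t=\log(8/\delta)$. □

### A.6 Proof of Theorem 5.1

We work on the intersection of the events of Lemmas A.3–A.5, which has probability at least $1-\delta$.

**Step 1: the first $T$ points are examined.** For each $u\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $u<1$, set
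$$I_u=\{s\in I:\ u<\gamma(X_s)\le2u\},\qquad h=\frac{u}{1536D^5}.$$
Let $j<s$ belong to $I_u$. By Lemma A.3(b), $X_j$ is certified with $\ell_j\ge u/3$. Its comparison with $X_s$ failed, so $X_s\not\sim_{D^2h}X_j$ by Lemma A.4(b).

By Lemma A.1, the sets $V(X_s,h)$ with $s\in I_u$ are therefore disjoint, have mass at least $v(h)$, and lie in $\{\gamma\le3u\}$. From (H1) and $\beta\le\kappa$ we get
$$|I_u|\le\frac{C(3u)^\beta}{v(h)}\lesssim u^{\beta-\kappa}\le\Delta^{\beta-\kappa}.$$
There are $\lceil\log_2(1/\Delta)\rceil$ values of $u$. Adding the points counted in Lemma A.5(b) gives
$$k_T\big(1+|I\cap[1,T]|\big)\lesssim\lambda_T\,\Delta^{\beta-\kappa-2}\log\frac1{\epsilon\delta}.$$
The bracket in (1) is at least $\lambda_T$, and $\Delta\ge(\epsilon/C)^{1/(\beta+1)}$. Hence the left side is at most $n$. Each informative point of index at most $T$ costs at most $k_T$ labels, so at least $k_T$ labels remain at every step $s\le T$. Since $T<w$, all of $X_1,\dots,X_T$ are examined.

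**Step 2: the pointwise inequality.** Fix $x\in\mathcal X$, and take $X_i$ from Lemma A.5(a). There is $j\in I$ such that
$$X_i\sim_hX_j,\qquad\text{where now }h=\frac{g(X_j)}{16D^2}.$$
If $X_i$ is informative, take $j=i$. Otherwise one of its comparisons succeeded, and we use Lemma A.4(a) together with $\ell_j\le\gamma(X_j)$.

Since $g\ge\Delta$, we also have $x\sim_hX_i$. Lemma A.1(b) gives $X_j\in V(x,g(X_j)/16)$. By Lemma A.1(a), $g(X_j)\le g(x)+g(X_j)/8$, and so $X_j\in V(x,g(x)/14)$.

This last set is radial, so it also contains the informative point $X_s$ nearest to $x$. Thus
$$\|\eta(x)-\eta(X_s)\|\le\frac{g(x)}{14},\qquad g(X_s)\le\frac87\,g(x).$$
Lemma A.3(a) now gives
$$\|\eta(x)-\hat\eta(x)\|\le\frac{g(x)}{14}+\frac{g(X_s)}3\le\frac{19}{42}\,g(x)<\frac{g(x)}2.$$
This is (3), and (4) follows from Proposition 5.1. □
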